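# EGGROLL, Unranked: Dense Gaussian Evolution Strategies at Low-Rank Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

EGGROLL scales evolution strategies (ES) to language models by giving up dense Gaussian perturbations for low-rank ones. This changes the algorithm, whose mean field need not even be a gradient. We show that the dense algorithm can be kept at nearly the same cost. Our population, *KAC-ROLL*, combines two shared random orthogonal frames with short private sequences of plane rotations. Each member is exactly Gaussian, and the update has the dense mean and nearly the dense covariance. Our main theorem concerns whole training runs. Take any finite-precision fitness and any score rule with well-spread weights, and add to each update Gaussian noise equal to a fraction $\gamma$ of its nominal sampling variance. The joint law of all rewards and all iterates is then within total variation $\varepsilon$ of the same algorithm run with independent dense perturbations. For a $w\times w$ matrix, the $N$ members together use $\widetilde O(w^2/\gamma+Nw)$ coefficients, compared with $Nw^2$ for dense ES and $O(w^2+Nw)$ for rank-one EGGROLL. No smoothness or small-radius assumption is needed. Finally, we prove that low rank cannot do the same. In the worst case, $N$ members of rank $r$ are worth $\Theta(1+Nr/w)$ dense members.

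## 1 Introduction

Evolution strategies train a network from the fitness values of randomly perturbed copies of it (Salimans et al., 2017; Qiu et al., 2025). In dense Gaussian ES, member $i$ receives a standard Gaussian perturbation $E_i$, obtains a fitness $Y_i$ at $W+\sigma E_i$, and contributes to the update

$$\sum_{i=1}^N c_i(Y_1,\dots,Y_N)\,E_i. \tag{1}$$

The *score rule* $c$ may subtract a baseline, standardize, or rank the fitness values. The obstacle at scale is that every member has its own matrices. To pass one token per member through a $w\times w$ layer, the population must read or generate $Nw^2$ coefficients.

EGGROLL (Sarkar et al., 2026) takes $E_i=A_iB_i^\top/\sqrt r$ with Gaussian factors of width $r$, so that

$$(W+\sigma E_i)x=Wx+\frac{\sigma}{\sqrt r}A_i(B_i^\top x). \tag{2}$$

We call the first product *shared*, because its matrix is common to the population and can be applied in one batch. We call the remaining $O(rw)$ operations *private*.

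Kaya and Hashemi (2026) determined what this substitution does to the mean update. The mean field can be nonconservative and can repel from an optimum. It is conservative for all objectives only under a spherically symmetric perturbation law, which rank-deficient matrices cannot supply. On the other hand, they found that rank one adds only a relative $O(1/w)$ to the sampling variance when the fitness is affine. Their main theory leaves aside adaptive score processing and the variance for nonlinear fitness.

Three questions remain. *(i) Can a population with cheap private work have the mean and covariance of dense ES for every fitness? (ii) Can it reproduce an entire dense training run? (iii) What does low rank lose when the fitness is not affine?*

We answer the first question affirmatively. We answer the second affirmatively after a small amount of noise is added to the update. For the third, the worst-case loss is a factor of order $\min\{N,w/r\}$. The table gives orders of magnitude for one $w\times w$ matrix, with $\ell$ logarithmic in the problem parameters.

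| Population | Shared products | Coefficients for all $N$ members | Agreement with dense ES |
|---|---|---|---|
| Dense Gaussian | 1 | $Nw^2$ | exact |
| EGGROLL, rank one | 1 | $w^2+Nw$ | mean on quadratics; nearly the variance on affine fitness |
| KAC-ROLL, one tile | 3 | $w^2+Nw\log(N/\gamma)$ | exact mean; covariance within $1+\gamma$ |
| KAC-ROLL, tiled | 3 | $(w^2/\gamma+Nw)\ell^2$ | law of the whole run, with noise fraction $\gamma$ |

**Contributions.**

- We construct a population of exactly Gaussian members whose updates have the dense mean field and nearly the dense covariance (Theorem 2.1 and Corollary 2.2).
- We prove that it reproduces whole runs in total variation, uniformly over fitness functions, radii and optimizers (Theorem 3.1 and Corollary 3.2).
- We determine the worst-case sampling cost of rank $r$ up to constants. We also give a task that takes KAC-ROLL one generation and takes every rank-one method with the same population size $\Omega(w)$ generations (Theorems 4.1 and 4.2).

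**Related work.** Sarkar et al. (2026) compare EGGROLL with dense ES as the radius vanishes or the rank grows. Kang et al. (2026) also compute the sampling variance of low-rank perturbations. Recent accounts of ES on language models concern the dense algorithm (Hoy et al., 2026; Liang et al., 2026; Dailey et al., 2026).

The closest method is Flipout (Wen et al., 2018), which flips the rows and columns of one shared Gaussian matrix by private signs and was applied to ES. Its members are exactly Gaussian, but they all have the same singular values. A fitness that thresholds $\|E_i\|_F$ therefore gives every member the same reward. Lazy sampling (Lu, 2021) simulates a Gaussian matrix exactly, at a cost per product that grows with the number of vectors already processed. Kac's walk has served as a fast random rotation in dimension reduction (Jain et al., 2022). Vaikuntanathan and Zamir (2025) propose it as a conjecturally pseudorandom substitute for rotation-invariant ensembles. Our shared frames give statistical guarantees that need no computational assumption.

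The proofs draw on ideas from derandomization. Theorem 2.1 is a Gaussian version of an expander sampler (Goldreich and Wigderson, 1997). Reusing one long random source with many short seeds follows Nisan and Zuckerman (1996). Combining moment matching with noise follows Kane (2014) and Haramaty et al. (2018). The new step is Lemma B.3, which controls a member even when the test applied to the update knows the shared frames.

## 2 The shared-frame mean field

We first construct the population. Cut the weight matrices into $J$ square *tiles* of side $b\ge2$, padding with unused parameters if necessary. Vector parameters such as biases can be perturbed densely, which affects none of the proofs. Norms without a subscript are Euclidean or Frobenius norms.

In every generation, and independently for every tile, draw two independent Haar matrices $U,V\in O(b)$. These *frames* are shared by the population, and $\Omega$ denotes the collection of all frames. For every tile, each member independently draws the following.

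- A bidiagonal matrix $B$ with independent entries, distributed as $\chi_b,\dots,\chi_1$ on the diagonal and $\chi_{b-1},\dots,\chi_1$ below it.
- Two independent copies $R,R'$ of $\operatorname{diag}(s)\,Q$. Here $s$ is a uniform sign vector and $Q$ is a product of $L$ independent rotations, each by a uniform angle in a uniformly chosen coordinate plane. Thus $Q$ is $L$ steps of Kac's walk.

The member's perturbation on that tile is

$$E=UMV^\top,\qquad M=RBR'^{\top}. \tag{3}$$

We call this population KAC-ROLL. To apply $E$ to a vector, multiply by $V^\top$, then by the factors of $M$, then by $U$. Summed over tiles, the frames cost two shared products of the size of the weight matrix. The private work and storage are $O(L+b)$ per tile. Once per generation and tile, drawing the frames takes $O(b^3)$ operations and forming (1) takes $O(Nb(L+b)+b^3)$.

The members are independent and identically distributed given $\Omega$. The first result says that $\Omega$ reveals almost nothing about any fixed statistic of a member.

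**Theorem 2.1 (Exact Gaussian law).** *Let $\lambda=e^{-L/(2b)}$. The full perturbation $E$ of a member has the law of a standard Gaussian vector $G$. For every vector-valued $\varphi$ with $\mathbb E\|\varphi(G)\|^2<\infty$,*

$$\mathbb E\big\|\mathbb E[\varphi(E)\mid\Omega]-\mathbb E\varphi(G)\big\|^2\le\lambda^2\,\mathbb E\|\varphi(G)-\mathbb E\varphi(G)\|^2. \tag{4}$$

Let $f$ be the expected fitness and let $F_\sigma(W)=\mathbb Ef(W+\sigma G)$. Consider an estimator $\widehat g=N^{-1}\sum_iX_i$, where $X_i$ is a fixed function of $E_i$ and of member $i$'s own evaluations. Examples are $X_i=Y_iE_i/\sigma$ and the antithetic estimator. Write $\widehat g^{\,\circ}$ for the same estimator with independent dense perturbations.

**Corollary 2.2 (Dense mean and covariance).** *If $\mathbb E\|X_i\|^2<\infty$, then*

$$\mathbb E\widehat g=\mathbb E\widehat g^{\,\circ},\qquad \operatorname{Cov}(\widehat g^{\,\circ})\preceq\operatorname{Cov}(\widehat g)\preceq\big(1+(N-1)\lambda^2\big)\operatorname{Cov}(\widehat g^{\,\circ}).$$

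*Subtracting a leave-one-out baseline from $Y_i$ in $Y_iE_i/\sigma$ does not change the mean.*

Appendix A proves both statements. The plain, antithetic and leave-one-out estimators therefore all have mean $\nabla F_\sigma$, so the mean-field instability found by Kaya and Hashemi cannot occur.

With one tile per matrix, $L=\lceil w\log(N/\gamma)\rceil$ makes the covariance factor at most $1+\gamma$. At $w=4096$ and $N=128$, about $48{,}200$ rotations per side bring the variance within $0.1\%$ of dense ES in every direction. The private arithmetic is then under $2\%$ of one dense product.

## 3 When does sharing change the dynamics?

Two moments do not determine a training run. Score processing couples the members, and the next generation can react to any feature of the update. We therefore compare complete laws.

An evaluation returns one of $K$ values, with an arbitrary measurable dependence on the parameters. For example, $K=2$ for a verifier and $K=2^{32}$ for a single-precision score. Evaluations may be random. They are independent given the perturbations and the prompt batch, which includes any randomness common to the population. An antithetic pair counts as one evaluation with $K^2$ values.

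In each of $T$ generations, the algorithm chooses a center $W$, a radius $\sigma$, a batch, a score rule $c$ and a noise rule $\beta$. It observes $Y=(Y_1,\dots,Y_N)$ and

$$S=\sum_{i=1}^Nc_i(Y)E_i+\beta(Y)Z, \tag{5}$$

where $Z$ is a fresh standard Gaussian vector. Its choices may depend in any way on its own randomness and on the earlier pairs $(Y,S)$. This covers standardization, rank shaping, momentum, Adam and adaptive radii. The *transcript* lists all choices and all pairs $(Y,S)$, so it includes every iterate.

**Theorem 3.1 (Simulation of the whole run).** *Let $q$ be a multiple of $4$ with $4\le q\le b$, and let $L\ge2bq\log b$. Suppose that in every generation*

$$\beta(y)\ge20\sqrt b\,\|c(y)\|_\infty\quad\text{for all }y. \tag{6}$$

*Then, for every fitness, the transcripts under KAC-ROLL and under independent dense Gaussian perturbations differ in total variation by at most*

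$$10\,TNJK\,2^{-q}.$$

The proof is in Appendix B. It replaces one tile of one member at a time by an independent Gaussian matrix. The difficulty is that the rest of the sum (5) depends on the same frames, so the function that tests this tile is not fixed and (4) does not apply to it.

We expand the test in Hermite polynomials of the added noise. Inequality (4) controls the terms of degree at most $q$ for all tests at once. Higher degrees are governed by the inner product of two members, and the private signs keep this of order $b$ although each member has squared norm about $b^2$. Hence the added noise needs the variance of only $O(b)$ members, whatever the size of the network.

If the scores carry no information about the perturbations, the sum (1) has variance $\|c\|_2^2$ per coordinate. We call this its *nominal variance*. Say that a score rule is *$\rho$-spread* if $\|c(y)\|_2^2\ge\rho N\|c(y)\|_\infty^2$ for all $y$. Centered ranks, with ties broken, are $\frac13$-spread. Choosing the tile side proportional to $N$ gives the cost announced above.

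**Corollary 3.2 (Dense ES at low-rank cost).** *Consider a network of $w\times w$ matrices with $D$ parameters. Let $\gamma\in(0,1]$, $\varepsilon\in(0,\frac12]$ and $\ell=\log(TNDK/\varepsilon)$. Suppose the score rules are $\rho$-spread and $\beta=\sqrt\gamma\,\|c\|_2$. Then the dense transcript can be sampled within total variation $\varepsilon$, using the same number of evaluations. Passing one vector per member through one matrix takes at most three shared products, and*

$$O\!\left(\Big(\frac{w^2}{\gamma\rho}+Nw\Big)\ell^2\right)$$

*private operations and stored coefficients for the whole population.*

Every event, such as convergence, a given test accuracy or a failure, thus has the same probability up to $\varepsilon$ under both populations. For fixed $\gamma$ and $\rho$, the coefficient count is within $O(\ell^2)$ of the $w^2+Nw$ numbers needed just to read the weights and inputs. Some restriction on precision is unavoidable, since an unrestricted real-valued fitness could encode all of $E_i$.

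With small centered weights, no noise needs to be added if we observe only the rewards and a model drawn from the final search distribution.

**Corollary 3.3 (No added noise).** *Fix $\sigma$ and a score rule with $\sum_ic_i=0$ and $\|c\|_\infty\le h$. Let $W_{t+1}=W_t+\sigma\sum_ic_i(Y)E_i$, with independently drawn batches. Take $q$ and $L$ as in Theorem 3.1, and suppose $400\,b\,h^2NT\le1$. Then the joint law of all $NT$ fitness values and of $W_T+\sigma G$ is within total variation $10\,TNJK\,2^{-q}$ of its law under dense ES.*

## 4 The worst-case sampling cost of finite rank

We now ask whether a better low-rank method could match these guarantees. Consider one $w\times w$ matrix, binary rewards and $\sigma=1$, and write $F=F_1$.

In each generation, a *rank-$r$ algorithm* chooses a base matrix $X$ and evaluates $N$ points $X+A_i$ with $\operatorname{rank}A_i\le r$, where $1\le r\le w$. The base may be dense and random, the $A_i$ may be adaptive and of any size, and the output is arbitrary. EGGROLL and the LOO-ROLL method of Kaya and Hashemi are special cases.

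Let $\mathcal V(N,r)$ be the infimum of $\sup_f\mathbb E\|\widehat g\|^2$ over one-generation rank-$r$ algorithms whose output $\widehat g$ is unbiased for $\nabla F(0)$ for every $f$. Below, $c_0,C_0,w_0$ are positive absolute constants.

**Theorem 4.1 (The price of rank).** *For $w\ge w_0$ and $1\le N\le w^2$,*

$$\frac{c_0\,w^2}{1+Nr/w}\le\mathcal V(N,r)\le\frac{10\,w^2}{1+Nr/w}.$$

By Corollary 2.2, KAC-ROLL with $b=w$ and $L\ge w\log N$ achieves $3w^2/N$. The gap persists for optimization, where unbiasedness is not required.

**Theorem 4.2 (Separation in generations).** *For $w\ge w_0$ there is a family of binary rewards, each with $F(0)\le\frac12$, such that:*

1. *Let $N=C_0w$, $b=w$ and $L\ge w\log N$. One KAC-ROLL step from $0$, with an absolute step size, reaches $F(W_1)\ge0.9$ with probability at least $0.9$.*
2. *If a rank-$r$ algorithm outputs $\widehat W$ with $F(\widehat W)\ge0.9$ with probability at least $\frac12$ on every reward in the family, then its numbers of generations and members satisfy $T(1+Nr/w)\ge c_0w$.*

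Both proofs are in Appendix C. The rewards vanish when the operator norm of the weights exceeds twice that of a typical dense perturbation. A rank-$r$ perturbation that respects this limit has only an $O(r/w)$ fraction of the squared norm of a dense one, and correspondingly less signal. Affine fitness imposes no such limit, which is why the affine variance formula shows almost no loss.

## 5 Conclusion

Batching requires that most of a perturbation be shared, but it does not require low rank. Shared frames and private rotations recover the dense mean field and covariance, and they reproduce entire runs with logarithmic overhead. Low rank can lose a factor of the width.

The results have limits. Closeness of the iterates themselves is proved only for updates with added noise, and we leave open whether that noise can be removed. The constants in Theorem 3.1 are too large to give savings at present population sizes, although those in Corollary 2.2 are small. KAC-ROLL uses three shared products where EGGROLL uses one, and we have not measured its throughput. The lower bounds concern worst-case rewards and do not predict a loss on a particular language model.

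## Appendix A. Mean field and covariance

The appendices use four published facts.

- **(F1) Bidiagonal model** (Silverstein, 1985; Dumitriu and Edelman, 2002). The singular values of $B$ have the same joint law as those of a standard Gaussian $b\times b$ matrix.
- **(F2) Gap of Kac's walk** (Carlen et al., 2003; Maslen, 2003). One step of the walk has spectral gap $\frac{b+2}{2b(b-1)}$ on $L^2(SO(b))$. The step is an average of orthogonal projections, so its norm on mean-zero functions is at most $1-\frac1{2b}$.
- **(F3) Hypercontractivity** (O'Donnell, 2014, Chapter 9). For independent uniform sign vectors $s,s'$, a matrix $A$ and an integer $k\ge1$, we have $\mathbb E|s^\top As'|^k\le k^k\|A\|^k$.
- **(F4) Gaussian concentration** (see Davidson and Szarek, 2001). A 1-Lipschitz function of a standard Gaussian vector has variance at most $1$, and exceeds its mean by $u$ with probability at most $e^{-u^2/2}$. A standard Gaussian $w\times w$ matrix has expected operator norm at most $2\sqrt w$.

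### A.1 Proof of Theorem 2.1

Condition on $M$ and take a singular value decomposition. Its orthogonal factors are absorbed by the independent Haar matrices $U$ and $V$. So $UMV^\top$ has the law of $U\Lambda V^\top$, where $\Lambda$ is the diagonal matrix of singular values of $B$. By (F1) and orthogonal invariance, a standard Gaussian matrix has this law too. Tiles are independent, which proves the first claim.

On $L^2(O(b))$, define $(P\psi)(U)=\mathbb E\psi(U\operatorname{diag}(s)Q)$. This operator fixes constants and preserves means. A mean-zero function splits orthogonally as $\psi=a\det+\psi_0$, where $\psi_0$ has mean zero on each component of $O(b)$. Averaging over $Q$ fixes $\det$ and, by (F2), contracts $\psi_0$ by a factor at most $(1-\frac1{2b})^L\le\lambda$. Averaging over $s$ is a contraction and sends $\det$ to zero. Hence $\|P\psi\|_2\le\lambda\|\psi\|_2$.

Split each of the $2J$ factors of $L^2(O(b)^{2J})$ into constants and mean-zero functions. The operator $P^{\otimes2J}$ preserves the resulting orthogonal summands. It has norm at most $\lambda$ on every summand except the constants.

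Take a scalar $\varphi$, and let $\psi(\Omega)$ be the average of $\varphi\big((U_jB_jV_j^\top)_{j\le J}\big)$ over the $B_j$. By the argument of the first paragraph, the input to $\varphi$ here is standard Gaussian. So $\psi$ has mean $\mathbb E\varphi(G)$ and variance at most $\operatorname{Var}\varphi(G)$. Since $\mathbb E[\varphi(E)\mid\Omega]=(P^{\otimes2J}\psi)(\Omega)$, inequality (4) follows. Summing over coordinates gives the vector case. ∎

### A.2 Proof of Corollary 2.2

Condition on the batch. The means agree because each member is Gaussian. For a fixed direction $u$ and $i\ne j$, conditional independence and (4) give

$$0\le\operatorname{Cov}(\langle u,X_i\rangle,\langle u,X_j\rangle)=\operatorname{Var}\big(\mathbb E[\langle u,X_1\rangle\mid\Omega]\big)\le\lambda^2\operatorname{Var}\langle u,X_1\rangle.$$

Here (4) is applied to $\varphi(E_1)=\mathbb E[\langle u,X_1\rangle\mid E_1]$. Summing over pairs proves the covariance bounds. Averaging over the batch adds the same positive semidefinite matrix to both covariances, which preserves them.

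The private signs give $\mathbb E[E_i\mid\Omega]=0$. Hence $\mathbb E[E_iY_j]=0$ for $j\ne i$, which proves the last claim. ∎

## Appendix B. Simulation of whole runs

The three lemmas concern a single tile, under the assumptions of Theorem 3.1. In particular, $\lambda\le b^{-q}$. Write $\|M\|_4=(\sum_{j,k}M_{jk}^4)^{1/4}$ and $t_0=1/(20\sqrt b)$. For a standard Gaussian $b\times b$ matrix and $k\le b$,

$$\mathbb E\|G\|^{2k}=\prod_{j=0}^{k-1}(b^2+2j)\le\min\{b^{2k}k!,\ (2b^2)^k\}. \tag{7}$$

### B.1 The private factor is delocalized

**Lemma B.1.** *Both $M=RBR'^\top$ and $M=G$ satisfy $\mathbb E\|M\|_4^q\le(3\sqrt b)^q$.*

*Proof.* The function $\|G\|_4$ is 1-Lipschitz and has mean at most $(3b^2)^{1/4}$. By (F4), its excess over the mean has $q$th moment at most $2^{q/2}(q/2)!\le q^{q/2}$. Since $q\le b$,

$$\mathbb E\|G\|_4^q\le(3^{1/4}\sqrt b+\sqrt q)^q\le(2.4\sqrt b)^q.$$

Now let $M=RBR'^\top$ and apply (4) with $\varphi(x)=x^{\otimes q}$. The map $x\mapsto UxV^\top$ is orthogonal, and its tensor power fixes $\mathbb EG^{\otimes q}$. So the norm on the left of (4) does not depend on the frames, and (7) gives

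$$\|\mathbb EM^{\otimes q}-\mathbb EG^{\otimes q}\|\le\lambda(2b^2)^{q/2}.$$

We can write $\|x\|_4^q=\langle A^{\otimes q/4},x^{\otimes q}\rangle$, where $A$ is the sum of the fourth tensor powers of the $b^2$ coordinate matrices. Since $\|A\|=b$ and $b\ge4$,

$$\mathbb E\|M\|_4^q\le(2.4\sqrt b)^q+\lambda b^{q/4}(2b^2)^{q/2}\le(2.4^q+1)\,b^{q/2}\le(3\sqrt b)^q.\qquad∎$$

### B.2 High degrees are negligible

Let $g$ be a measurable function on $\mathbb R^{b\times b}$ with $|g|\le1$. Expanding the likelihood ratio $e^{\langle a,Z\rangle-\|a\|^2/2}$ in Hermite polynomials gives

$$\mathbb Eg(Z+a)=\sum_{k\ge0}\frac{\langle g_k,a^{\otimes k}\rangle}{\sqrt{k!}},\qquad\sum_{k\ge0}\|g_k\|^2=\mathbb Eg(Z)^2\le1. \tag{8}$$

Here $g_k$ is the normalized Hermite coefficient tensor of degree $k$. The series converges uniformly for $a$ in a bounded set.

**Lemma B.2.** *Let $M$ be either matrix in Lemma B.1. Fix orthogonal $U,V$, put $X=UMV^\top$, and let $Z$ be an independent standard Gaussian matrix. For measurable $0\le\varphi\le1$ and $|t|\le t_0$,*

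$$\left|\mathbb E[\varphi(X)g(Z+tX)]-\sum_{k=0}^q\frac{t^k}{\sqrt{k!}}\big\langle g_k,\mathbb E[\varphi(X)X^{\otimes k}]\big\rangle\right|\le4\cdot2^{-q}.$$

*Proof.* Put $m=\sqrt e\,t_0\|M\|_4$. Since $3\sqrt e/20\le\frac14$, Lemma B.1 gives $\mathbb E(2m)^q\le2^{-q}$.

Let $\mathcal A$ be an event determined by $\|M\|_4$, and let $(M',\mathcal A')$ be an independent copy of $(M,\mathcal A)$. Then

$$\big\|\mathbb E[\varphi(X)\mathbf 1_{\mathcal A}X^{\otimes k}]\big\|^2\le\mathbb E\big[\mathbf 1_{\mathcal A}\mathbf 1_{\mathcal A'}|\langle M,M'\rangle|^k\big].$$

Replacing $M$ by $\operatorname{diag}(s)M\operatorname{diag}(s')$, with fresh signs, changes neither its law nor $\mathcal A$. It turns the inner product into $s^\top(M\circ M')s'$, where $\circ$ is the entrywise product. Cauchy–Schwarz gives $\|M\circ M'\|\le\|M\|_4\|M'\|_4$. By (F3), the right side above is therefore at most $k^k\big(\mathbb E[\mathbf 1_{\mathcal A}\|M\|_4^k]\big)^2$. Since $k^k\le e^kk!$,

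$$\frac{|t|^k}{\sqrt{k!}}\big\|\mathbb E[\varphi(X)\mathbf 1_{\mathcal A}X^{\otimes k}]\big\|\le\mathbb E[\mathbf 1_{\mathcal A}m^k]. \tag{9}$$

This also holds for $k=0$.

On $\{m\le\frac12\}$ the matrix $X$ is bounded, so (8) can be integrated term by term. On the complement, use $|g|\le1$ and bound each term of degree at most $q$ separately. By (9), the difference in the lemma is at most

$$\sum_{k>q}2^{-k}+\mathbb P(m>\tfrac12)+\sum_{k=0}^q\mathbb E[\mathbf 1_{\{m>1/2\}}m^k].$$

The first two terms are each at most $2^{-q}$. In the third, $m^k\le2^{-k}(2m)^q$, so it is at most $2\cdot2^{-q}$. ∎

### B.3 One tile against tests that know the frames

**Lemma B.3.** *For each measurable $0\le\varphi\le1$ there is a function $\Gamma_\varphi(U,V)$ with $\mathbb E\Gamma_\varphi\le10\cdot2^{-q}$ and the following property. For all $U,V$, all measurable $|g|\le1$ and all $|t|\le t_0$,*

$$\big|\mathbb E[\varphi(E)g(Z+tE)\mid U,V]-\mathbb E[\varphi(G)g(Z+tG)]\big|\le\Gamma_\varphi(U,V).$$

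*Proof.* Put $\Delta_k=\mathbb E[\varphi(E)E^{\otimes k}\mid U,V]-\mathbb E[\varphi(G)G^{\otimes k}]$. Apply Lemma B.2 to both expectations, and then use Cauchy–Schwarz with (8). This gives the inequality with

$$\Gamma_\varphi=8\cdot2^{-q}+\Big(\sum_{k=0}^q\frac{t_0^{2k}}{k!}\|\Delta_k\|^2\Big)^{1/2},$$

which depends on neither $g$ nor $t$. By (4) and (7), $\mathbb E\|\Delta_k\|^2\le\lambda^2b^{2k}k!$. The sum under the root therefore has expectation at most

$$\lambda^2\sum_{k=0}^qb^k\le2b^{-q}\le2\cdot4^{-q}.$$

Jensen's inequality gives $\mathbb E\Gamma_\varphi\le(8+\sqrt2)\,2^{-q}$. ∎

### B.4 Proof of Theorem 3.1

First consider one generation, with the history, center, radius, batch and rules fixed. Replace the $NJ$ tiles of the population by independent Gaussian matrices, one at a time. Consider two consecutive populations in this sequence. They differ only in tile $j$ of member $i$, which we call $X$. Fix a measurable test $\psi(Y,S)\in[0,1]$.

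Let $H$ denote the other tiles of member $i$. For each fitness value $y$, let $\varphi_{y,H}(x)$ be the probability that member $i$ receives $y$ when its $j$th tile is $x$. The frames of different tiles are independent, so $H$ is independent of $(U_j,V_j)$.

Condition on $H$, all frames, the perturbations and fitness values $Y_{-i}$ of the other members, and all tiles of $Z$ except $Z_j$. When $Y_i=y$, the values $c=c(y,Y_{-i})$ and $\beta=\beta(y,Y_{-i})$ are fixed. So is every tile of $S$ except

$$S_j=\sum_{l\ne i}c_lE_{l,j}+\beta\,(Z_j+t_yX),\qquad t_y=c_i/\beta.$$

By (6), $|t_y|\le t_0$. If $\beta=0$, then $c=0$ and we set $t_y=0$.

The conditional expectation of $\psi$ thus has the form

$$\sum_y\mathbb E_{X,Z_j}\big[\varphi_{y,H}(X)\,g_y(Z_j+t_yX)\big],\qquad0\le g_y\le1.$$

The functions $g_y$ and numbers $t_y$ are the same for the two populations. They may depend on $(U_j,V_j)$, which Lemma B.3 permits. In one population $X=U_jMV_j^\top$ with $M$ independent of everything conditioned on. In the other, $X$ is an independent Gaussian matrix. The two conditional expectations therefore differ by at most

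$$\sum_y\Gamma_{\varphi_{y,H}}(U_j,V_j).$$

Because $H$ is independent of $(U_j,V_j)$, this has expectation at most $10K2^{-q}$. Summing over the $NJ$ replacements shows that the two laws of $(Y,S)$ are within total variation

$$10\,NJK\,2^{-q}. \tag{10}$$

This bound is uniform over the history, and the frames are redrawn in each generation. Replacing the transition kernels of the $T$ generations one at a time proves the theorem. ∎

### B.5 Proof of Corollary 3.2

Let $b=\min\{w,\lfloor\gamma\rho N/400\rfloor\}$. Let $q=O(\ell)$ be the least multiple of $4$ with $10\,TNDK\,2^{-q}\le\varepsilon$.

Suppose $b\ge q$, and take $L=\lceil2bq\log b\rceil$. Then $\beta^2\ge\gamma\rho N\|c\|_\infty^2\ge400b\|c\|_\infty^2$ and $J\le D$, so Theorem 3.1 gives distance at most $\varepsilon$. The private cost for one matrix is

$$N\lceil w/b\rceil^2\,O(L)=O(Nw^2\ell^2/b),$$

which is within the stated bound.

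If $b<q$, then $w=O(\ell)$ or $\gamma\rho N=O(\ell)$. In either case the cost $Nw^2$ of dense ES itself is within the bound. ∎

### B.6 Proof of Corollary 3.3

Suppose dense ES starts at $x$ and has $n$ Gaussian vectors $G_1,\dots,G_n$ left to draw, counting the one for the final model. Put $X_k=x+\sigma G_k$. Each evaluated point, and the final model, equals the corresponding $X_k$ plus the sum of the updates made since $x$. Because the weights sum to zero, each update equals $\sum_ic_iX_i$ over the current generation.

The future fitness values and the final model are therefore a randomized function of $(X_1,\dots,X_n)$ that does not otherwise involve $x$. The deviations of the $X_k$ from their average are independent of that average, and their law does not depend on $x$. So the future record is a randomized function of the average alone, which has the law of $x+\sigma Z/\sqrt n$.

Compare the run that uses KAC-ROLL in its first $t$ generations with the run that uses it in its first $t+1$. Both use dense perturbations afterwards. Given the first $t$ generations, the remaining record is in both runs the same randomized function of

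$$\Big(Y,\ \sum_ic_i(Y)E_i+n^{-1/2}Z\Big),\qquad n=N(T-t-1)+1\le NT.$$

The hypothesis gives $n^{-1/2}\ge20\sqrt b\,h$, so (10) applies. Summing over $t=0,\dots,T-1$ completes the proof. ∎

## Appendix C. The cost of finite rank

### C.1 A hard family of rewards

Put $d=w^2$, let $\Phi$ be the standard normal distribution function, and define

$$\mathcal K=\{x:\|x\|\le w+4,\ \|x\|_{\mathrm{op}}\le4\sqrt w\}.$$

For $\theta\in\mathbb R^{w\times w}$, an evaluation at $x$ returns

$$Y=\mathbf 1_{\mathcal K}(x)\,\mathbf 1\{\langle\theta,x\rangle+\zeta>0\},$$

with a fresh $\zeta\sim\mathcal N(0,1)$. Its mean is $f_\theta(x)=\mathbf 1_{\mathcal K}(x)\Phi(\langle\theta,x\rangle)$. In this appendix, $F_\theta$ denotes the smoothing of $f_\theta$ at radius one.

If $\|x\|^2\le w$, then $\mathbb E\|x+G\|\le w+\frac12$ and $\|x\|_{\mathrm{op}}\le\sqrt w$. For large $w$, (F4) gives

$$\mathbb P(x+G\notin\mathcal K)\le e^{-6}+e^{-w/2}\le0.01. \tag{11}$$

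Since $\mathcal K$ is symmetric,

$$\langle\theta,\nabla F_\theta(0)\rangle=\mathbb E\big[\mathbf 1_{\mathcal K}(G)\,\langle\theta,G\rangle\big(\Phi(\langle\theta,G\rangle)-\tfrac12\big)\big].$$

The integrand is nonnegative. If $\|\theta\|\ge\frac12$, then with probability at least $0.6$ both $G\in\mathcal K$ and $|\langle\theta,G\rangle|\ge\frac14$. As $\Phi(\frac14)-\frac12>0.09$,

$$\langle\theta,\nabla F_\theta(0)\rangle\ge0.01\cdot\mathbf 1\{\|\theta\|\ge\tfrac12\}. \tag{12}$$

**Lemma C.1.** *Draw $\theta\sim\mathcal N(0,I/d)$ and run a rank-$r$ algorithm for $T$ generations. There is a $\sigma$-field containing the algorithm's observations and randomness, conditional on which $\theta\sim\mathcal N(\mu,\Sigma)$ with*

$$\Sigma\preceq I/d,\qquad\mathbb E\|\mu\|^2\le\mathcal I/d,\qquad\text{where }\ \mathcal I=T(1+128Nr/w).$$

*Proof.* Condition on the algorithm's randomness. Evaluations outside $\mathcal K$ return zero and carry no information. In each generation, let $x_0$ be the first queried point in $\mathcal K$, if there is one, and reveal $\langle\theta,x_0\rangle$ exactly. For each queried $x\in\mathcal K$, reveal $\langle\theta,x-x_0\rangle+\zeta$. These quantities determine the rewards.

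Each revealed quantity has the form $\langle\theta,z\rangle+\mathcal N(0,v)$, with $z$ and $v$ determined by the past. The posterior therefore stays Gaussian and its covariance decreases. One observation lowers the trace of the covariance by

$$\frac{\|\Sigma z\|^2}{v+z^\top\Sigma z},$$

read as zero if the denominator vanishes.

For an exact observation this is at most $1/d$. For the others, $v=1$ and $z=x-x_0$ has rank at most $2r$ and operator norm at most $8\sqrt w$. Hence $\|z\|^2\le128rw$, and the decrease is at most $\|z\|^2/d^2\le128r/(wd)$.

The trace starts at $1$, and $\mathbb E\|\mu\|^2=1-\mathbb E\operatorname{tr}\Sigma$. Adding the decreases proves the claim. ∎

For large $w$, this prior gives probability at least $\frac12$ to the event $\frac12\le\|\theta\|\le2$.

### C.2 Proof of Theorem 4.1

*Lower bound.* Let $\widehat g$ be unbiased with finite worst-case second moment. Averaging (12) over the prior and using Lemma C.1 with $T=1$ gives

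$$0.005\le\mathbb E\langle\theta,\widehat g\rangle=\mathbb E\langle\mu,\widehat g\rangle\le\Big(\frac{1+128Nr/w}{d}\Big)^{1/2}\big(\mathbb E\|\widehat g\|^2\big)^{1/2}.$$

The worst-case second moment is at least its average over $\theta$, which proves the bound.

*Upper bound.* Split the columns into $p=\lceil w/r\rceil$ groups of at most $r$, and take a standard Gaussian base $G$.

If $N<p$, evaluate at $G$ and return $YG$. This is unbiased with second moment at most $d$, and in this case $1+Nr/w<2$.

Otherwise, assign $k=\lfloor N/p\rfloor$ members to each group. Member $(j,i)$ replaces group $j$ of $G$ by fresh Gaussian columns $H_{ji}$, which is a change of rank at most $r$. Regard $H_{ji}$ as a matrix that vanishes outside group $j$, and return

$$\widehat g=\frac1k\sum_{j=1}^p\sum_{i=1}^kY_{ji}H_{ji}.$$

Every evaluated point is standard Gaussian, so $\mathbb E[Y_{ji}H_{ji}]$ is group $j$ of $\nabla F(0)$. Thus $\widehat g$ is unbiased.

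Given $G$ and the batch, the terms are independent. The conditional mean of each has norm at most $1$, because $\mathbb E|\langle H_{ji},u\rangle|\le1$ for every unit $u$. Different groups are orthogonal, so $\mathbb E\|\widehat g\|^2\le p+d/k$. Now $p\le N/k\le d/k$. Also $k\ge\max\{1,Nr/(4w)\}$, so $5k\ge1+Nr/w$. Together these give $\mathbb E\|\widehat g\|^2\le10d/(1+Nr/w)$. ∎

### C.3 Proof of Theorem 4.2

Take the rewards of Section C.1 with $\frac12\le\|\theta\|\le2$. For every $x$,

$$0\le\Phi\Big(\frac{\langle\theta,x\rangle}{\sqrt{1+\|\theta\|^2}}\Big)-F_\theta(x)\le\mathbb P(x+G\notin\mathcal K). \tag{13}$$

In particular, $F_\theta(0)\le\frac12$.

*Part 1.* Let $\widehat g=N^{-1}\sum_iY_iE_i$ and $W_1=2000\,\widehat g$. The covariance factor in Corollary 2.2 is at most $2$, and $\|\nabla F_\theta(0)\|\le1$. Hence

$$\operatorname{Var}\langle\theta,\widehat g\rangle\le8/N,\qquad\mathbb E\|\widehat g\|^2\le1+2d/N.$$

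Choose the integer $C_0$, and then $w_0$, large enough. By (12) and Chebyshev's inequality, $\langle\theta,W_1\rangle\ge10$ with probability at least $0.95$. By Markov's inequality, $\|W_1\|^2\le w$ with probability at least $0.95$. When both hold, (11) and (13) give

$$F_\theta(W_1)\ge\Phi(10/\sqrt5)-0.01\ge0.9.$$

*Part 2.* Suppose $F_\theta(x)\ge0.9$. By (13), $\langle\theta,x\rangle\ge1$. Moreover $\|x+G\|\le w+4$ with probability at least $0.9$. This norm has variance at most $1$, so its mean is at most $w+6$. Therefore $\|x\|^2+w^2\le(w+6)^2+1$, which gives $\|x\|^2\le49w$.

Draw $\theta$ from the prior and put $\widetilde W=\widehat W\,\mathbf 1\{\|\widehat W\|^2\le49w\}$. The algorithm succeeds with probability at least $\frac14$, and on success $\langle\theta,\widetilde W\rangle\ge1$. By Lemma C.1,

$$\frac14\le\mathbb E\langle\theta,\widetilde W\rangle^2=\mathbb E\big[\langle\mu,\widetilde W\rangle^2+\langle\widetilde W,\Sigma\widetilde W\rangle\big]\le49w\cdot\frac{\mathcal I+1}{d}.$$

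Thus $\mathcal I+1\ge w/196$. For large $w$, this gives $T(1+Nr/w)\ge c_0w$. ∎
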